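\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\bf\Large Elementary Proofs for Conservative Counterfactuals}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
Among all joint laws of a counterfactual curve with given marginals,
the quantile process is the unique one with the smallest quadratic
treatment effect. Balakrishnan, Kennedy and Wasserman deduce this from
the theory of optimal transport with infinitely many marginals.
We deduce it from the area of a triangle and Tonelli's theorem.
The same calculation gives a short proof of asymptotic normality for a
corrected form of their estimator of the smallest effect. For this
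second result we assume densities bounded from below, and we show that
it fails if that assumption is simply dropped.
}
\end{quote}

\section{Introduction}

Let $Y(a)\in\mathbb{R}$ be the outcome a subject would have at dose $a$,
and let $\Pi$ be the law of the dose $A$ actually received.
Under standard assumptions, the data determine the cdf $F_a$ of each
$Y(a)$ but not the joint law $J$ of the curve.
Which $J$ makes the treatment matter least?
\citet{bkw}, henceforth BKW, measure this by the quadratic effect
$$
\psi(J)=\E_J\int\!\!\int (Y(a)-Y(b))^2\,d\Pi(a)\,d\Pi(b).
$$
Their main result (their Lemmas 1 and 2) is that the unique minimizer
is the law of $(F_a^{-1}(U))_a$ with $U$ uniform. Under this law, one
observation $(A,Y)$ determines the whole curve as $F_a^{-1}(F_A(Y))$.

This note proves that result from scratch. We write a squared
difference as an area, which settles the case of two doses. A minimizer
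must then be optimal for almost every pair of doses, and so its value
at one well chosen dose determines the rest. The argument uses no
compactness, discretization, duality or regularity theory.

BKW also state a central limit theorem for an estimator of the minimal
effect (their Theorem 6). The October 2023 version, to which all our
references are made, does not prove it. It needs corrections and further
hypotheses, which we spell out before giving a proof.

{\bf Related Work.}
BKW obtain their main result from \citet{passa}, who treats marginals on
a bounded subset of $\mathbb{R}^d$. His proof constructs the barycenter
as a limit of finite barycenters, bounds its density through the
Monge--Amp\`ere equation, differentiates the Wasserstein distance, and
applies Brenier's theorem. On the line, \citet{passb} treats more general
costs, and \citet{bg} revisit his theorem with an existence argument and
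a general monotonicity principle. We give up these kinds of generality,
which BKW's lemmas do not use.

Our ingredients are classical. The identity for two marginals goes back
to \citet{h40} and \citet{da}; see also \citet{css} and \citet{bl}.
For finite vectors, it is known that pairwise comonotonicity implies
joint comonotonicity \citep{dhaene}. \citet{bj} use pairwise optimality
to study the differential effect, which we do not consider. What we add
for the main result is the observation that the identity for two
marginals already gives all of it.

For inference, the closest work we know is \citet{jls}, who control the
bias of dual bounds for binary treatments using Kantorovich potentials.
Our bias bound adapts the margin argument for plug-in classifiers and
treatment rules \citep{at,lv}. The pseudo-outcome for continuous doses is
that of \citet{kmms}.

{\bf Paper Outline.}
Section \ref{sec:binary} treats two doses and Section \ref{sec:background}
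fixes the setting. The main result is proved in Section \ref{sec:main}.
Section \ref{sec:inference} proves the limit theorem, and
Section \ref{sec:example} shows why it needs an extra hypothesis.
Section \ref{sec:conclusion} concludes.

\section{Binary Treatments}
\label{sec:binary}

Write $P_a$ for the law with cdf $F_a$, and let
$Q_a(u)=\inf\{y: F_a(y)\geq u\}$ for $0<u<1$.
Then $Q_a(u)\leq y$ exactly when $u\leq F_a(y)$.
If $F_a$ is continuous, then $F_a(Q_a(u))=u$ for every $u$,
so $Q_a$ is strictly increasing.
Throughout, $U$ is uniform on $(0,1)$ and $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:pair}
If $Y(0)\sim P_0$ and $Y(1)\sim P_1$, then
$$
\E (Y(1)-Y(0))^2\geq \int_0^1 (Q_1-Q_0)^2\,du .
$$
If the two sides are equal and finite, then $(Y(0),Y(1))$ has the law of
$(Q_0(U),Q_1(U))$.
\end{lemma}

\begin{proof}
The pair $(Q_0(U),Q_1(U))$ has joint cdf $\min\{F_0(s),F_1(t)\}$. Let
$$
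\Gamma(s,t)=\min\{F_0(s),F_1(t)\}-\P(Y(0)\leq s,\ Y(1)\leq t)\geq 0.
$$
The triangle $\{(s,t): x\leq s<t<y\}$ has area $(y-x)_+^2/2$.
By Tonelli's theorem,
\begin{align*}
\E (Y(1)-Y(0))_+^2
&=2\iint_{s<t}\P(Y(0)\leq s,\ Y(1)>t)\,ds\,dt\\
&=2\iint_{s<t}(F_0(s)-F_1(t))_+\,ds\,dt+2\iint_{s<t}\Gamma\,ds\,dt .
\end{align*}
For the quantile pair $\Gamma=0$, so
\begin{equation}\label{eq:hinge}
\int_0^1(Q_1-Q_0)_+^2\,du=2\iint_{s<t}(F_0(s)-F_1(t))_+\,ds\,dt .
\end{equation}
Exchange the two variables and add. This gives, in $[0,\infty]$,
$$
\E (Y(1)-Y(0))^2=\int_0^1(Q_1-Q_0)^2\,du+2\iint_{\mathbb{R}^2}\Gamma\,ds\,dt ,
$$
and hence the inequality. Finite equality forces $\Gamma=0$ almost
everywhere, and then everywhere by right continuity.
\end{proof}

The squared Wasserstein distance $W^2(P_0,P_1)$ is the least value of
$\E(Y(1)-Y(0))^2$ over all couplings. By the lemma it equals
$\int_0^1(Q_1-Q_0)^2du$, and when it is finite only the quantile coupling
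attains it.

\section{Background}
\label{sec:background}

{\bf The Marginals.}
We observe $Z=(X,A,Y)$, where $X$ holds the confounders.
Let $F(y|x,a)$ be the conditional cdf of $Y$.
Let $\pi(a|x)$ and $\pi(a)$ be the conditional and marginal densities,
or mass functions, of $A$.
Like BKW, we assume $Y=Y(A)$, no unobserved confounding, and
$\pi(a|x)\geq\epsilon>0$ at all possible doses. Then
$F_a(y)=\int F(y|x,a)\,dP(x)$.
BKW use two conditions on these marginals.

\smallskip
{\bf (B1)}: The doses $a$ at which $P_a$ has a bounded density form a set
of positive $\Pi$-measure.

{\bf (B2)}: Every $P_a$ has a bounded density.
\smallskip

\noindent
Our proof of the main result works for any probability measure $\Pi$ and
any measurable family $(F_a)$. It uses only the continuity of the cdfs in
(B1) and (B2).

{\bf Couplings.}
Let ${\cal J}$ be the set of laws of jointly measurable processes with
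marginals $(P_a)$. Measurability is needed to define $\psi$.
Let $J_*\in{\cal J}$ be the law of the {\em quantile process}
$Y_*(a)=Q_a(U)$. A {\em barycenter} is a law $B$ that minimizes
$\int W^2(P_a,B)\,d\Pi(a)$.

\section{The Conservative Coupling}
\label{sec:main}

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(i)] $\psi(J)\geq\psi(J_*)$ for every $J\in{\cal J}$.
\item[(ii)] Assume (B1) and $\psi(J_*)<\infty$. If the process $(Y(a))_a$
minimizes $\psi$, then there is a uniform variable $V$ such that, for
$\Pi$-almost every $a$, $Y(a)=Q_a(V)$ almost surely.
\item[(iii)] Under the same assumptions there is a unique barycenter $B$.
There are optimal transport maps $T_a$ from $B$ to $P_a$, and $J_*$ is the
law of $(T_a(S))_a$ with $S\sim B$.
\item[(iv)] If $F_a$ is continuous, then $Y_*(b)=Q_b(F_a(Y_*(a)))$ for all
$b$. If (B2) holds and $Y=Y_*(A)$, then the law of $Y_*$ given $(X,A,Y)$ is
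the point mass at the curve $b\mapsto Q_b(F_A(Y))$.
\item[(v)] $Y_*$ is continuous in probability if and only if
$a\mapsto P_a$ is weakly continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Tonelli's theorem and Lemma \ref{lem:pair},
$$
\psi(J)=\iint \E(Y(a)-Y(b))^2\,d\Pi(a)\,d\Pi(b)
\geq\iint\!\!\int_0^1(Q_a-Q_b)^2\,du\,d\Pi(a)\,d\Pi(b)=\psi(J_*).
$$

(ii) For a minimizer, the two integrands are equal and finite for almost
every $(a,b)$. For those pairs, $(Y(a),Y(b))$ has the law of
$(Q_a(U),Q_b(U))$. By Fubini's theorem and (B1), we can fix $b$ with $F_b$
continuous such that this holds for almost every $a$. Since
$F_b(Q_b(U))=U$, the variable $V=F_b(Y(b))$ is uniform, and
$Y(a)=Q_a(V)$ almost surely for each such $a$.

(iii) Since $\psi(J_*)<\infty$, the function $a\mapsto Q_a(u)$ is in
$L^2(\Pi)$ for almost every $u$, and so for every $u$ by monotonicity.
Let $\bar Q(u)=\int Q_a(u)\,d\Pi(a)$. For any law $C$ with quantile
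function $q$, splitting a mean square into variance and squared bias gives
$$
\int W^2(P_a,C)\,d\Pi(a)=\int_0^1\!\!\int (Q_a-q)^2\,d\Pi(a)\,du
=\tfrac12\psi(J_*)+\int_0^1(\bar Q-q)^2\,du .
$$
As $\bar Q$ is nondecreasing, the unique minimizer $B$ is the law of
$S=\bar Q(U)$. By (B1), $\bar Q$ is strictly increasing, so the cdf $G$ of
$B$ satisfies $G(S)=U$. With $T_a=Q_a\circ G$ we get $T_a(S)=Y_*(a)$ for
all $a$. The pair $(S,T_a(S))$ is a quantile coupling, so $T_a$ is optimal.

(iv) If $F_a$ is continuous, then $F_a(Y_*(a))=U$. Under (B2) this holds
at every sample point for all $a$ at once. Hence $F_A(Y)=U$, however
$(X,A)$ depends on $U$.

(v) If $P_b\to P_a$ weakly, then $Q_b(u)\to Q_a(u)$ at every continuity
point $u$ of $Q_a$ \citep[Lemma 21.2]{vdv}. So $Y_*(b)\to Y_*(a)$ almost
surely. Conversely, convergence in probability implies weak convergence.
\end{proof}

{\bf Comparison with the Original Statement.}
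When $F_a$ is continuous, $T_a$ has inverse $\bar Q\circ F_a$ almost
everywhere. So the map in (iv) is $T_b\circ T_a^{-1}$, the form used in
BKW's Lemma 2.

Three qualifications in Theorem \ref{thm:main} are implicit in BKW. They
come with the result of \citet{passa}, who assumes bounded support and weak
continuity and proves uniqueness at almost every dose. None can be removed.
If $\psi(J_*)=\infty$, every coupling is a minimizer. Changing the coupling
on a $\Pi$-null set of doses does not change $\psi$. Weak continuity is
necessary by (v). If a minimizer is itself continuous in probability, then
(v) and a passage to the limit extend (ii) to every $a$ in the support of
$\Pi$.

\section{Inference}
\label{sec:inference}

We now estimate $\psi=\psi(J_*)$. Let
$d\nu=ds\,dt\,d\Pi(a)\,d\Pi(b)$ and $d\mu=4I(s<t)\,d\nu$.
By (\ref{eq:hinge}) and symmetry in $(a,b)$,
\begin{equation}\label{eq:psi}
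\psi=\int D_+\,d\mu,\qquad D=F_a(s)-F_b(t).
\end{equation}
Thus $\psi$ is linear in the cdfs once the sign of $D$ is known.
An estimate gets that sign wrong only where $D$ is small, which is why the
bias will be of second order. No quantile function has to be linearized.

{\bf The Estimator.}
Take $2n$ independent observations. The first $n$ give estimates
$\hat F_a(y)$, $\hat F(y|x,a)$, $\hat\pi(a|x)$ and, for continuous $A$,
$\hat\pi(a)$. Let
$$
w(x,a)=\pi(a)/\pi(a|x),\qquad \hat w(x,a)=\hat\pi(a)/\hat\pi(a|x).
$$
For discrete $A$, $\hat w$ appears only in the analysis, and we define it
with $\hat\pi(a)=\pi(a)$. We assume the following, with constants that do
not depend on $n$.

\smallskip
{\bf (C1)}: $Y\in[0,1]$, every $P_a$ has a density $p_a\geq c>0$ on
$[0,1]$, and $\pi(a)$ is bounded.

{\bf (C2)}: $\hat F_a$ is the cdf of a positive density $\hat p_a$ on
$[0,1]$, $0\leq\hat F(y|x,a)\leq1$, $\hat\pi(a|x)\geq\epsilon$, and
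$\hat\pi(a)$ is bounded.
\smallskip

\noindent
Given three observations, define a pseudo-outcome for $F_{A_1}(y)$ by
\begin{align}
\hat\xi(y)&=\hat F(y|X_3,A_1)+\frac{I(A_3=A_1)}{\hat\pi(A_3|X_3)}
\{I(Y_3\leq y)-\hat F(y|X_3,A_3)\} &&\text{($A$ discrete)},\label{eq:xid}\\
\hat\xi(y)&=\hat F(y|X_3,A_1)+\hat w(X_1,A_1)
\{I(Y_1\leq y)-\hat F(y|X_1,A_1)\} &&\text{($A$ continuous)}.\label{eq:xic}
\end{align}
With $\hat Q_a=\hat F_a^{-1}$ and $\hat\Delta=\hat Q_{A_1}-\hat Q_{A_2}$, set
\begin{equation}\label{eq:kernel}
\hat h(Z_1,Z_2,Z_3)=\int_0^1\hat\Delta(u)^2\,du
-4\int_0^1\hat\Delta(u)\,
\frac{\hat\xi(\hat Q_{A_1}(u))-u}{\hat p_{A_1}(\hat Q_{A_1}(u))}\,du .
\end{equation}
The estimator is $\hat\psi=\mathbb{U}_n\hat h$, where $\mathbb{U}_n$
averages over ordered triples of distinct observations from the second half
of the sample. Symbols without hats denote the same expressions at the true
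values.

This is BKW's one-step estimator, with repairs. Their printed correction
term has a free variable $u$. It lacks the integral over $u$, the factor
$2\hat\Delta$ and the centering, all of which we have restored. Their
influence function has the quantile difference squared where it should
appear to the first power, and an extra factor of two. Finally, their
pseudo-outcome is (\ref{eq:xid}), whose indicator vanishes almost surely
for continuous $A$, so in that case we use (\ref{eq:xic}).

The density in (\ref{eq:kernel}) cancels. Let
$\hat T_{ab}=\hat Q_b\circ\hat F_a$ and $\hat g_{ab}(y)=4(\hat T_{ab}(y)-y)$.
Substituting $u=\hat F_{A_1}(y)$ gives
\begin{equation}\label{eq:kernel2}
\hat h=\int_0^1\hat\Delta^2\,du
+\int_0^1\hat g_{A_1A_2}(y)\{\hat\xi(y)-\hat F_{A_1}(y)\}\,dy .
\end{equation}
In particular $\hat h$ is uniformly bounded. Allowing the third index to
repeat one of the others, as BKW do, changes $\hat\psi$ by $O(1/n)$.

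{\bf The Bias.}
Let $\|f\|^2=\E\int_0^1 f(X,A,y)^2\,dy$, and write the three errors as
$$
r_1=\|\hat F_a(y)-F_a(y)\|,\qquad
r_2=\|\hat F(y|x,a)-F(y|x,a)\|,\qquad
r_3=\|\hat w-w\| .
$$
All expectations hold the first half of the sample fixed.

\begin{lemma}\label{lem:bias}
Under (C1) and (C2), there is a constant $K$ such that
$$
|\E\hat h-\psi|\leq \frac{64}{c}\,r_1^2+4r_2r_3,\qquad
\E(\hat h-h)^2\leq K(r_1+r_2+r_3).
$$
\end{lemma}

\begin{proof}
Let $\hat D=\hat F_a(s)-\hat F_b(t)$. When $s<t$, neither $D$ nor $\hat D$
is positive outside the unit square, so we restrict $s$ and $t$ to $[0,1]$.
The region $\{s<t,\ \hat D>0\}$ can be written as $\{s<t<\hat T_{ab}(s)\}$
and also as $\{\hat T_{ba}(t)<s<t\}$. For bounded $f_a(y)$, integrate
$f_a(s)$ using the first description and $f_b(t)$ using the second.
Relabeling and using $x_+-(-x)_+=x$, we get
\begin{equation}\label{eq:linear}
\int_{\hat D>0}\{f_a(s)-f_b(t)\}\,d\mu
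=\E\int_0^1\hat g_{A_1A_2}(y)f_{A_1}(y)\,dy .
\end{equation}
Since $\int f(x)\,dP(x)=\E[w(X,A)f(X)|A=a]$, both pseudo-outcomes satisfy
$$
\E[\hat\xi(y)|A_1=a]=F_a(y)
+\E\bigl[(\hat w-w)(X,A)\,(F-\hat F)(y|X,A)\bigm|A=a\bigr].
$$
Now take expectations in (\ref{eq:kernel2}). Apply (\ref{eq:psi}) to the
family $(\hat F_a)$, and apply (\ref{eq:linear}) with $f_a=F_a-\hat F_a$:
\begin{equation}\label{eq:mean}
\E\hat h=\int_{\hat D>0}\hat D\,d\mu+\int_{\hat D>0}(D-\hat D)\,d\mu+\beta
=\psi-\int_M|D|\,d\mu+\beta .
\end{equation}
Here $M$ is the set where exactly one of $D$ and $\hat D$ is positive, and
$\beta$ is the contribution of the product $(\hat w-w)(F-\hat F)$.
As $|\hat g_{ab}|\leq4$, Cauchy--Schwarz gives $|\beta|\leq4r_2r_3$.
We have not yet used $p_a\geq c$.

Let $e_a=|\hat F_a-F_a|$. On $M$ we have
$|D|\leq|D-\hat D|\leq e_a(s)+e_b(t)$, so either $|D|\leq2e_a(s)$ or
$|D|\leq2e_b(t)$. Since $p_b\geq c$, for fixed $(a,b,s)$ the first condition
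confines $t$ to an interval of length at most $4e_a(s)/c$. The second
condition is symmetric. Therefore
$$
\nu(M)\leq 8r_1/c,\qquad \int_M|D|\,d\nu\leq16r_1^2/c .
$$
As $\mu\leq4\nu$, the first claim follows.

All factors in (\ref{eq:kernel2}) are bounded, so for the second claim it
suffices to bound their $L^1$ errors. Up to endpoints, the section of $M$ at
$(a,b,s)$ is the interval between $T_{ab}(s)$ and $\hat T_{ab}(s)$. Hence
$\E\int|\hat g_{A_1A_2}-g_{A_1A_2}|\,dy=4\nu(M)$.
Next, $\int|\hat Q_a-Q_a|\,du=\int e_a\,dy$, since both are the area between
the same two graphs. Finally, $\E\int|\hat\xi-\xi|\,dy$ is at most a
constant times $r_2+r_3$, directly from (\ref{eq:xid}) and (\ref{eq:xic}),
because $w$ is bounded.
\end{proof}

{\bf The Limit.}
Let $g_a(y)=\int g_{ab}(y)\,d\Pi(b)=4\{\bar Q(F_a(y))-y\}$, and define
\begin{align*}
\varphi(Z)={}&2\int W^2(P_A,P_b)\,d\Pi(b)-2\psi
+\int\!\!\int_0^1 g_a(y)\{F(y|X,a)-F_a(y)\}\,dy\,d\Pi(a)\\
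&+w(X,A)\int_0^1 g_A(y)\{I(Y\leq y)-F(y|X,A)\}\,dy .
\end{align*}

\begin{theorem}\label{thm:clt}
Assume (C1) and (C2). Suppose that $\hat F_a(y)$, $\hat F(y|x,a)$,
$\hat\pi(a|x)$ and, for continuous $A$, $\hat\pi(a)$ have errors
$o_P(n^{-1/4})$ in the norm $\|\cdot\|$. Then
$$
\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\E\varphi^2).
$$
Moreover, $\varphi$ is the efficient influence function of $\psi$ in the
nonparametric model.
\end{theorem}

\begin{proof}
We use two facts from \citet{h48} about a square integrable kernel
$k(Z_1,Z_2,Z_3)$. First, ${\rm Var}(\mathbb{U}_nk)\leq3\E k^2/n$. Second,
$\sqrt n(\mathbb{U}_nk-\E k)\rightsquigarrow N(0,\E k_1^2)$, where
$k_1(z)=\sum_{m=1}^3(\E[k|Z_m=z]-\E k)$.

Lemma \ref{lem:bias} with zero errors gives $\E h=\psi$, so
$$
\hat\psi-\psi=(\mathbb{U}_nh-\E h)+(\mathbb{U}_n-\E)(\hat h-h)+(\E\hat h-\psi).
$$
The assumed rates and bounds give $r_j=o_P(n^{-1/4})$ for $j=1,2,3$.
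By Lemma \ref{lem:bias}, the variance bound and Chebyshev's inequality, the
last two terms are $o_P(n^{-1/2})$.

It remains to check that $h_1=\varphi$. The first term of
(\ref{eq:kernel2}) contributes $2\int W^2(P_A,P_b)\,d\Pi(b)-2\psi$. The
second term has mean zero given $Z_2$. With (\ref{eq:xic}), its means given
$Z_3$ and given $Z_1$ are the last two terms of $\varphi$, in that order.
With (\ref{eq:xid}), its mean given $Z_3$ is their sum and its mean given
$Z_1$ is zero. This proves the limit.

For efficiency, let $dP^\eta=(1+\eta\sigma)\,dP$ with $\sigma$ bounded and
of mean zero. For small $\eta$, overlap and (C1) still hold with slightly
worse constants, and $F_a$, $F(y|x,a)$ and $w$ change uniformly by
$O(\eta)$. Apply the bias bound with $P^\eta$ as the truth and the values
under $P$ as the estimates. We use (\ref{eq:xic}), for which the proof of
the bound covers either kind of treatment. This gives
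$$
\psi(P^\eta)=\E_{P^\eta}h+O(\eta^2)=\psi+\eta\,\E[\varphi\sigma]+O(\eta^2).
$$
So $\varphi$ is a mean zero gradient of $\psi$, and in the nonparametric
model there is only one.
\end{proof}

Theorem \ref{thm:clt} is not BKW's Theorem 6 verbatim. It adds (C1), (C2)
and rates for $\hat F(y|x,a)$ and $\hat\pi(a)$, both of which enter the
estimator. It drops their rate for $\hat p_a$. It also drops the condition
$\psi\neq0$, with $N(0,0)$ read as a point mass.

\section{Example}
\label{sec:example}

BKW assume only that the densities are bounded above. This is not enough
for the limit theorem, even for smooth densities on $[0,1]$ and a known
propensity score.

Let $A$ be a fair coin, with no confounders. Choose smooth, strictly
increasing cdfs on $[0,1]$ such that
$$
F_0(s)=\tfrac12+(s-\tfrac13)^5\ \text{ near }\tfrac13,\qquad
F_1(t)=\tfrac12+(t-\tfrac23)^5\ \text{ near }\tfrac23 .
$$
The medians differ, so $\psi>0$. Let $\delta=n^{-1/3}$, $\hat\pi=\pi$ and
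$$
\hat F(y|x,a)=\hat F_a(y)=(1-\delta)F_a(y)+\delta y .
$$
The errors of $\hat F_a$ and $\hat p_a$ are uniformly $O(n^{-1/3})$.
So BKW's hypotheses hold, and so do ours except for $p_a\geq c$.

Take $(a,b)=(0,1)$, and consider the rectangle on which both $(s-1/3)^5$
and $(2/3-t)^5$ lie in $[\delta/16,\delta/8]$. Its area is a positive
constant times $\delta^{2/5}$. For large $n$, its points satisfy
$\delta/8\leq D\leq\delta/4$ and $t-s>1/4$. Hence
$\hat D=(1-\delta)D-\delta(t-s)<0$, and the rectangle lies in $M$.
Since $\beta=0$, equation (\ref{eq:mean}) gives
$$
\psi-\E\hat\psi\geq\kappa\,\delta^{7/5}=\kappa\,n^{-7/15}
$$
for some $\kappa>0$. The kernel is bounded, so
${\rm Var}(\hat\psi)=O(1/n)$. As $7/15<1/2$, we conclude that
$\sqrt n(\hat\psi-\psi)\to-\infty$ in probability.

\section{Conclusion}
\label{sec:conclusion}

The quadratic effect is an average over pairs of doses, and on the line one
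coupling is optimal for all pairs at once. This is why a continuum of doses
needs only one step beyond the binary case, namely the choice of a reference
dose. The area formula behind the binary case also reduces the nonlinear
part of the estimator's bias to the cost of misjudging the sign of
$F_a(s)-F_b(t)$. Theorem \ref{thm:main} allows unbounded outcomes.
Theorem \ref{thm:clt} does not, and we have not worked out the tail
conditions that such an extension would need.

\end{document}
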